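\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\So}{\mathcal{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Ornstein--Uhlenbeck limits for projections of Brownian motion on a convex body, and the isotropic constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convex bodies for which projected Brownian motion has a Markov limit. Consider stationary reflected Brownian motion in an isotropic convex body, or stationary Brownian motion on its boundary when this is smooth. As the dimension tends to infinity, most one-dimensional projections converge to the Ornstein--Uhlenbeck process if and only if the isotropic constant tends to $(2\pi e)^{-1/2}$, its limit for Euclidean balls. No other Markov limit is possible for most projections. For the reflected process we compare the excess of the isotropic constant with the mean square distance to an Ornstein--Uhlenbeck process driven by the same noise. The two resulting inequalities are dimension-free and optimal up to universal factors. Finally, we construct bodies which satisfy the criterion, but on which most projections of hit-and-run, and of the Gibbs sampler in a suitable orthonormal basis, have no Gaussian limit at all.
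\end{abstract}

\section{Introduction}

Call a convex body $K\subset\R^d$ \emph{isotropic} if a uniformly distributed point $\xi\in K$ has mean zero and identity covariance. Klartag's central limit theorem \cite{klartag07} says that $\ip{\theta}{\xi}$ is then nearly standard normal for most unit vectors $\theta$; see \cite{klartag26} for the optimal rate. Thus a typical marginal does not distinguish $K$ from a Euclidean ball, or from the sphere studied by Maxwell, Poincar\'e and Borel.

Skipper \cite{skipper} put the classical observation in motion. He showed that projections of Brownian motion on a sphere, and delocalised projections of random walk on a hypercube, converge to the Ornstein--Uhlenbeck (OU) process, and he proposed these facts as instances of a functional central limit theorem for convex bodies. Behind the proposal lies a basic problem of model reduction \cite{givon}: to decide when a macroscopic variable of a large random system obeys a closed Markov equation of its own. The answer has to depend on the body. For reflected Brownian motion in a solid cube, every projection has the covariance of reflected Brownian motion in an interval, and this is not the OU covariance.

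We show that the answer depends on nothing but the \emph{volume} of the body. The isotropic constant of an isotropic body is $L_K:=|K|^{-1/d}$. It is always larger than $(2\pi e)^{-1/2}$, and it is bounded above by a universal constant according to the solution of Bourgain's slicing problem by Klartag and Lehec \cite{kl}. Theorem \ref{thm:main} states that most projections of stationary Brownian motion, in $K$ or on a smooth boundary $\partial K$, are asymptotically Markov precisely when
\[
L_K\to(2\pi e)^{-1/2}.
\]
In that case the limit is the OU process, and the convergence holds uniformly over all directions in a subspace of codimension $o(d)$. For reflected Brownian motion, Theorem \ref{thm:quant} gives the quantitative form
\[
\tfrac18\, m\le \log\big(\sqrt{2\pi e}\,L_K\big)\le C\,m\log(e/m),
\]
where $m$ is the mean square distance, per coordinate, between the reflected process and the OU process driven by the same noise. Neither side can be improved by more than a constant factor.

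For random walks the proposed functional theorem is false, even if one allows arbitrary Gaussian limits. Theorem \ref{thm:walk} gives isotropic bodies, satisfying the criterion above, in which a single coordinate modulates the speed of the walk in all the others.

The closest earlier results are static. The quantity $d\log(\sqrt{2\pi e}L_K)$ is the relative entropy of $\xi$ with respect to a standard Gaussian, a point of view developed by Bobkov and Madiman \cite{bm}. Ball and Nguyen \cite{bn} bounded $L_K$ in terms of the spectral gap of $K$. Ledoux, Nourdin and Peccati \cite{lnp} bounded relative entropy by the Stein discrepancy and the Fisher information, but the latter is infinite for a convex body. Theorem \ref{thm:quant} shows that the dimension can take its place, and adds a converse (Remark \ref{rem:stein}). We know of no earlier result in the literature connecting the isotropic constant with the Markov property.

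The one deep input is the recently proved Kannan--Lov\'asz--Simonovits (KLS) inequality. From it we derive a dimension-free continuity estimate for entropy (Lemma \ref{lem:cont}). We then play this estimate against the entropy gained by moving the invariant measure along vector fields built from the heat semigroup (Lemma \ref{lem:push}). Other borrowed ideas are credited where they are used.

\section{Set-up and main results}

Throughout, $K\subset\R^d$ is an isotropic convex body, $\xi$ is uniform in $K$, and $G$ is an independent standard Gaussian vector. Limits and $o(\cdot)$ terms refer to a sequence of bodies with $d\to\infty$, and the dependence on $d$ is usually suppressed. The letters $C,c$ denote positive universal constants. We write $\sigma$ for the uniform probability measure on the unit sphere $\So$, $h$ for differential entropy, and $W_p$ for the Wasserstein distance between the laws of two random vectors. Put
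\[
\delta:=\log\big(\sqrt{2\pi e}\,L_K\big)=\frac{h(G)-\log|K|}{d}>0 .
\]

The KLS inequality was conjectured in \cite{kls} and proved in \cite{bk,bkl,sz}. With the constant of E.~Milman \cite[Theorem 1]{milman}, it states that for Lipschitz $f$,
\begin{equation}\label{kls}
\Var f(\xi)\le 161\,\E|\nabla f(\xi)|^2 .
\end{equation}
We shall use two known consequences of such a Poincar\'e inequality. For $1$-Lipschitz $f$,
\begin{equation}\label{conc}
\mathbb P\big(|f(\xi)-\E f(\xi)|>t\big)\le Ce^{-ct};
\end{equation}
see \cite[Section 4.4]{bgl}. For independent copies $\xi_1,\dots,\xi_k$ of $\xi$, a theorem of Courtade, Fathi and Pananjady \cite{cfp} gives
\begin{equation}\label{clt}
W_2\Big(\frac{\xi_1+\dots+\xi_k}{\sqrt k},\,G\Big)^2\le \frac{Cd}{k}.
\end{equation}

Given a process $X$ in $\R^d$ and $\theta\in\So$, the projected process is $Y_t=Y^\theta_t:=\ip{\theta}{X_t}$.

\subsection{Continuous case: Brownian motion}

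The state space $M$ is either $K$ or $\partial K$. In the second case we always assume that $\partial K$ is $C^\infty$. Let $n(x)$ be the outer unit normal, and let $\Pi(x)$ be the orthogonal projection onto the tangent space of $M$. Thus $\Pi=I$ if $M=K$, and $\Pi=I-n\otimes n$ if $M=\partial K$.

Let $B$ be a standard Brownian motion in $\R^d$. If $M=K$, let $X$ be $\sqrt2B$ with normal reflection at the boundary \cite{tanaka}. If $M=\partial K$, let $X$ solve $\dif X=\sqrt2\,\Pi(X)\circ\dif B$ \cite{hsu}. The generator $\cL$ is the Neumann Laplacian or the Laplace--Beltrami operator, and normalised volume or surface measure is reversible. We take $X$ stationary and extend it, together with the increments of $B$, to all $t\in\R$. The same noise drives
\[
U_t:=\sqrt2\int_{-\infty}^te^{s-t}\,\dif B_s .
\]
Each projection $U^\theta:=\ip{\theta}{U}$ is the stationary OU process with generator $\partial_u^2-u\partial_u$. Define
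\[
q(\theta):=\E\ip{\theta}{X_0-U_0}^2,\qquad m:=\frac1d\,\E|X_0-U_0|^2 .
\]

\begin{thm}\label{thm:main}
Consider isotropic convex bodies with $d\to\infty$. Let $X$ be stationary Brownian motion on $M$, where either $M=K$ throughout, or $M=\partial K$ throughout and the boundaries are smooth. The following are equivalent.
\begin{enumerate}
\item[(i)] $L_K\to(2\pi e)^{-1/2}$.
\item[(ii)] $m\to0$.
\item[(iii)] There are subspaces $E_d\subset\R^d$ of codimension $o(d)$ such that, for every $T$,
\[
\sup_{\theta\in E_d\cap\So}\E\sup_{0\le t\le T}|Y^\theta_t-U^\theta_t|^2\to0 .
\]
\item[(iv)] There are sets $A_d\subset\So$ with $\sigma(A_d)\to1$ such that, for every choice of $\theta_d\in A_d$, the process $Y^{\theta_d}$ converges weakly in $C[0,\infty)$ to the stationary OU process.
\item[(v)] There are sets $A_d\subset\So$ with $\liminf\sigma(A_d)>0$ such that, for every choice of $\theta_d\in A_d$, every subsequential weak limit of $(Y_0^{\theta_d},Y_1^{\theta_d},Y_2^{\theta_d})$ is a Markov chain.
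\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:equiv} gives (i)$\Leftrightarrow$(ii), Lemma \ref{lem:markov} gives (v)$\Rightarrow$(ii), and (iv)$\Rightarrow$(v) is clear.

Assume (ii). The nonnegative quadratic form $q$ has trace $dm$. Hence $q\le\sqrt m$ on the unit sphere of a subspace of codimension at most $d\sqrt m$, and also on a set of $\sigma$-measure at least $1-\sqrt m$. Lemma \ref{lem:couple} now gives (iii) and (iv).

Assume (iii), and let $P$ be the orthogonal projection onto $E_d^\perp$. Then
\[
dm\le o(d)+2\E|PX_0|^2+2\E|PU_0|^2\le o(d)+6\dim E_d^\perp+4W_2(X_0,\xi)^2 .
\]
This is $o(d)$ by Lemma \ref{lem:static}, so (ii) holds.
\end{proof}

\begin{thm}\label{thm:quant}
For reflected Brownian motion in any isotropic convex body, in any dimension, $0<m\le2$ and
\begin{equation}\label{twosided}
\tfrac18\,m\le\log\big(\sqrt{2\pi e}\,L_K\big)\le C\,m\log(e/m).
\end{equation}
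For each of the two inequalities there is a sequence of bodies with $m\to0$ along which it can be reversed up to a universal factor.
\end{thm}

\begin{proof}
The inequalities are Lemma \ref{lem:twosided}, and the examples are given in Lemma \ref{lem:sharp}.
\end{proof}

\begin{rem}
For normalised $\ell_p$ balls with $p$ fixed, the usual volume formula shows that $\delta$ tends to the entropy deficit of the standardised density proportional to $e^{-|t|^p}$. So the criterion holds only for $p=2$. It also fails for cubes and simplices. On the other hand, $d\delta$ and (when $M=K$) $dm$ are additive under Cartesian products. The criterion therefore holds for any product of Euclidean balls whose smallest dimension tends to infinity, however slowly.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} implies the slicing theorem, so some input of that depth is unavoidable. Indeed, suppose there were isotropic bodies $K'\subset\R^k$ with $L_{K'}\to\infty$. Choose $d$ with $k\ll d\le k\log L_{K'}$. The product of $K'$ with a ball of dimension $d-k$ would satisfy (ii) but not (i).
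\end{rem}

\begin{rem}\label{rem:stein}
For $M=K$, let $S$ be the Stein discrepancy of $\xi$, defined in Section \ref{sec:twosided}, and let $D=d\delta$ be its relative entropy with respect to $G$. We shall see that $dm\le S^2\le162\,dm$. Hence \eqref{twosided} has the static form
\[
cS^2\le D\le CS^2\log(2+d/S^2).
\]
\end{rem}

\begin{rem}
Given $X_0=x$, the process $U^\theta_t+e^{-t}(Y_0^\theta-U_0^\theta)$ is an OU process started at $\ip\theta x$. So for each sequence of directions as in (iii), the approximation also holds from a deterministic starting point, as in \cite{skipper}, outside a set of starting points of vanishing measure. Some exceptions are necessary, as the centre of a ball shows.
\end{rem}

\subsection{Discrete case: hit-and-run and the Gibbs sampler}

Now let $X_0$ be uniform in $K$. At each time of a Poisson process of rate $d$, choose an independent direction $v$ and move to a uniform point of the chord of $K$ through the current position in direction $v$. The walk is \emph{hit-and-run} if $v$ has law $\sigma$. It is the \emph{Gibbs sampler} if $v$ is uniform on an orthonormal basis. The Gibbs sampler is the counterpart for convex bodies of the lazy hypercube walk in \cite{skipper}, on the same time scale.

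\begin{thm}\label{thm:walk}
For odd $d\to\infty$ there are centrally symmetric isotropic convex bodies with $L_K\to(2\pi e)^{-1/2}$, and orthonormal bases, such that both stationary walks have the following property. There are $t,c>0$, independent of $d$, and sets $A_d\subset\So$ with $\sigma(A_d)\to1$, such that
\begin{equation}\label{kurt}
\E(Y^\theta_t-Y^\theta_0)^4-3\big(\E(Y^\theta_t-Y^\theta_0)^2\big)^2\ge c,\qquad\theta\in A_d .
\end{equation}
Consequently, for $\theta_d\in A_d$, no subsequence of $Y^{\theta_d}$ converges to a Gaussian process in finite-dimensional distributions.
\end{thm}

\begin{proof}
The bodies are constructed in Section \ref{sec:walk}. By Lemma \ref{lem:var} there is a $t$ for which $V:=|X_t-X_0|^2/d$ satisfies $\liminf\Var V>0$. We now argue as for static marginals \cite{df}. By \eqref{conc}, the seminorms $\theta\mapsto\|Y^\theta_t-Y^\theta_0\|_p$ are at most $C|\theta|$ for $p\le8$. By concentration on the sphere, the second and fourth moments in \eqref{kurt} are therefore within $o(1)$ of their spherical averages, outside a set of vanishing measure. These averages are $\E V$ and $\frac{3d}{d+2}\E V^2$, which proves \eqref{kurt}. The increments are centred with bounded eighth moments, so any weak limit has positive fourth cumulant.
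\end{proof}

\section{Results for Brownian motion}

Let $\nabla$ be the gradient on $M$, let $\cE(f,g):=\E\ip{\nabla f}{\nabla g}(X_0)$, and let $P_t:=e^{t\cL}$. The semigroup does not increase Lipschitz constants for the intrinsic metric of $M$. For $M=K$ this is because the distance between two reflected paths with the same noise is nonincreasing \cite{tanaka}. For $M=\partial K$ it is the gradient bound under nonnegative Ricci curvature \cite{bgl}. Applying this to linear functions shows that the map $P_tx:M\to\R^d$, with components $P_tx_i$, is $1$-Lipschitz.

For $F:M\to\R^d$, let $DF$ be the matrix with rows $\nabla F_i$, and let $\dv F:=\tr DF$. Functions on $M$ inside an expectation are evaluated at $X_0$, so that $\E\dv F=\sum_i\cE(x_i,F_i)$.

Let $\nu_\theta$ be the spectral measure of $\ell_\theta(x):=\ip\theta x$ for the operator $-\cL$, and put $\nu:=\frac1d\sum_i\nu_{e_i}$. Then
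\begin{equation}\label{nu}
\rho(t):=\frac1d\E\ip{X_0}{X_t}=\int e^{-\lambda t}\,\dif\nu,\qquad
\int\lambda\,\dif\nu=\frac{\tr\Pi}{d}\in\Big\{1,\,1-\frac1d\Big\}.
\end{equation}
The first lemma shows, among other things, that the total mass of $\nu$ tends to $1$.

\begin{lem}\label{lem:static}
For either choice of $M$, for $d\ge2$ and $\theta\in\So$,
\[
W_2(X_0,\xi)=o(\sqrt d),\qquad \E|X_0|^4\le Cd^2,\qquad \E\ip\theta{X_0}^2\le C\log^2d ,
\]
and $|X_0|/\sqrt d\to1$ in $L^2$. Moreover, the surface area satisfies $|\partial K|\ge|K|/2$.
\end{lem}

\begin{proof}
For $M=K$ the claims about $X_0$ follow from \eqref{conc}. By \cite[Theorem 4.1]{kls}, $K$ lies between the centred balls of radii $1$ and $d+1$. Hence $1\le\ip x{n(x)}\le d+1$ on $\partial K$. The map $(r,x)\mapsto rx$ carries the measure $r^{d-1}\ip x{n(x)}\,\dif r\,\dif x$ on $[0,1]\times\partial K$ to Lebesgue measure on $K$. In particular $d|K|\le(d+1)|\partial K|$.

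Let $M=\partial K$, and let $r\in[0,1]$ be independent of $X_0$ with density $dr^{d-1}$. The density of $rX_0$ with respect to the law of $\xi$ is $d|K|/(|\partial K|\ip x{n(x)})\le d+1$. So \eqref{conc} gives
\[
\|f(rX_0)-\E f(\xi)\|_4\le C\log d
\]
for every $1$-Lipschitz $f$. Taking $f=|\cdot|$ and $f=\ell_\theta$, and using the independence of $r$, gives the two moment bounds. Kantorovich duality gives $W_1(rX_0,\xi)\le C\log d$. As $\E|X_0-rX_0|\le C/\sqrt d$, also $W_1(X_0,\xi)\le C\log d$. Apply $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ to $|X_0-\xi|$ under an optimal coupling to get $W_2(X_0,\xi)\le C(d\log d)^{1/3}$. The $L^2$ convergence then follows from the corresponding fact for $\xi$.
\end{proof}

\subsection{The coupling}

The distance between $Y$ and $U^\theta$ at one time controls the distance between their paths. The proof uses a resolvent corrector in the manner of Kipnis and Varadhan \cite{kv}.

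\begin{lem}\label{lem:couple}
For $\theta\in\So$ and $T\ge1$,
\begin{equation}\label{qspec}
q(\theta)=\int\frac{(\lambda-1)^2}{\lambda+1}\,\dif\nu_\theta+\E|\theta-\Pi\theta|^2,
\qquad
\E\sup_{0\le t\le T}|Y_t-U^\theta_t|^2\le CTq(\theta).
\end{equation}
\end{lem}

\begin{proof}
Write $\ell=\ell_\theta$. The martingale $P_{-s}\ell(X_s)$, $s\le0$, gives
\[
Y_0=\E Y_0+\sqrt2\int_{-\infty}^0\ip{\nabla P_{-s}\ell(X_s)}{\dif B_s}.
\]
By It\^o's isometry,
\[
\E Y_0U_0^\theta=2\int_0^\infty e^{-t}\cE(P_t\ell,\ell)\,\dif t=\int\frac{2\lambda}{1+\lambda}\,\dif\nu_\theta .
\]
Also $\E Y_0^2=\int\dif\nu_\theta$ and $\E(U_0^\theta)^2=1=\int\lambda\,\dif\nu_\theta+\E|\theta-\Pi\theta|^2$. These three identities give the formula for $q$.

Put $u:=2(1-\cL)^{-1}\ell$ and $g:=\ell-u$. Thus $g$ is obtained from $\ell$ by the spectral multiplier $(\lambda-1)/(\lambda+1)$, and
\[
q(\theta)=\E g^2+\cE(g,g)+\E|\theta-\Pi\theta|^2 .
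\]
We have $\cL u=-u-2g$ and $\nabla u=\Pi\theta-\nabla g$. Integrating $\dif(e^su(X_s))$ from $-\infty$ to $t$ gives
\begin{align*}
Y_t-U_t^\theta=g(X_t)&-2\int_{-\infty}^te^{s-t}g(X_s)\,\dif s\\
&-\sqrt2\int_{-\infty}^te^{s-t}\ip{(\nabla g+\theta-\Pi\theta)(X_s)}{\dif B_s}.
\end{align*}
On $[0,1]$, the supremum of each integral has second moment at most $Cq(\theta)$, by the Cauchy--Schwarz and Doob inequalities respectively. The Lyons--Zheng decomposition \cite[Section 5.7]{fot} gives
\[
g(X_t)-g(X_0)=\tfrac12\big(N_t+\hat N_{1-t}-\hat N_1\big),\qquad 0\le t\le1,
\]
where $N$ and $\hat N$ are martingales of the forward and reversed processes with $\E N_1^2=\E\hat N_1^2=2\cE(g,g)$. So the same bound holds for $g(X_t)$. Stationarity extends the estimate to $[0,T]$.
\end{proof}

Averaging \eqref{qspec} over a basis and using \eqref{nu}, we find
\begin{equation}\label{mspec}
m=\int\frac{(\lambda-1)^2}{\lambda+1}\,\dif\nu+1-\frac{\tr\Pi}{d}
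=1+\int\Big(\frac4{1+\lambda}-3\Big)\dif\nu .
\end{equation}
We shall also need the vector of correctors
\[
F^*:=x-2(1-\cL)^{-1}x=x-2\int_0^\infty e^{-t}P_tx\,\dif t .
\]
It is $3$-Lipschitz, and the spectral theorem gives
\begin{equation}\label{Fstar}
\E\dv F^*-\E\ip{X_0}{F^*}=\E|F^*|^2+\E\|DF^*\|_{\HS}^2=d\int\frac{(\lambda-1)^2}{\lambda+1}\,\dif\nu .
\end{equation}
The last quantity is $dm$ if $M=K$, and $dm-1$ if $M=\partial K$.

\subsection{Continuity of entropy}

A general isotropic measure can lie close to a Gaussian in $W_2$ and still have very small entropy. The next lemma shows that convexity prevents this, uniformly in the dimension.

\begin{lem}\label{lem:cont}
For $0<s\le1$,
\begin{equation}\label{smooth}
h(\xi+sG)\le\log|K|+Cd\sqrt s .
\end{equation}
If $\Xi$ is any random vector with a density and $W_2(\Xi,\xi)\le\eta\sqrt d$, where $0<\eta\le1$, then
\begin{equation}\label{cont}
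h(\Xi)\le\log|K|+Cd\,\eta^{1/3}.
\end{equation}
\end{lem}

\begin{proof}
We begin with a variant of an inequality of Polyanskiy and Wu \cite{pw}. If $(Z,Z')$ is square integrable and independent of $G$, and $w^2=\E|Z-Z'|^2$, then
\begin{equation}\label{pw}
h(Z'+sG)\le h(Z+sG)+\frac{w\sqrt d}{s}+\frac{w^2}{2s^2}.
\end{equation}
Indeed, let $e^{-\varphi}$ be the density of $Z+sG$. Differentiating the convolution gives $\nabla\varphi(Z+sG)=s^{-1}\E[G\mid Z+sG]$ and $\nabla^2\varphi\preceq s^{-2}I$. Now \eqref{pw} follows from $h(Z'+sG)\le\E\varphi(Z'+sG)$ and Taylor's formula at $Z+sG$.

The idea is to imitate Gaussian noise by noise drawn from $K$ itself. Let $\Sigma:=k^{-1/2}(\xi_1+\dots+\xi_k)$, with copies independent of each other and of $\xi$ and $G$. By convexity, $\xi+s\Sigma$ lies in $(1+s\sqrt k)K$. Hence $h(\xi+s\Sigma)-h(\xi)\le ds\sqrt k$; compare Cover and Zhang \cite{cz}. The left side is the mutual information of $\Sigma$ and $\xi+s\Sigma$, and adding $sG$ to the latter cannot increase it. Therefore
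\[
h(\xi+s\Sigma+sG)-h(\xi+sG)\le ds\sqrt k .
\]
Couple $\Sigma$ with a standard Gaussian $G'$ as in \eqref{clt}, independently of $(\xi,G)$. Applying \eqref{pw} with $Z=\xi+s\Sigma$ and $Z'=\xi+sG'$, and choosing $k=\lceil1/s\rceil$, we get
\[
h(\xi+\sqrt2\,sG)-h(\xi+sG)\le ds\sqrt k+\frac{Cd}{\sqrt k}\le Cd\sqrt s .
\]
Sum this over the scales $2^{-j/2}s$, $j\ge1$. Lower semicontinuity of relative entropy with respect to $G$, together with convergence of second moments, gives $\limsup_{s\downarrow0}h(\xi+sG)\le h(\xi)=\log|K|$. This proves \eqref{smooth}.

Finally, \eqref{pw} and \eqref{smooth} give
\[
h(\Xi)\le h(\Xi+sG)\le\log|K|+d\Big(C\sqrt s+\frac\eta s+\frac{\eta^2}{2s^2}\Big),
\]
and we take $s=\eta^{2/3}$.
\end{proof}

\subsection{Perturbing the invariant measure}

For a real matrix $H$ with $\|H\|_{\rm op}\le\frac12$ we have $|\tr H^j|\le2^{2-j}\|H\|_{\HS}^2$ for $j\ge2$. The logarithmic series then gives
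\begin{equation}\label{logdet}
\log\det(I+H)\ge\tr H-\|H\|_{\HS}^2 .
\end{equation}

\begin{lem}\label{lem:push}
Let $F:M\to\R^d$ be $3$-Lipschitz for the intrinsic metric.
\begin{enumerate}
\item[(a)] If $M=K$ and $0<s\le\frac16$, then
\[
h(X_0+sF(X_0))\ge\log|K|+s\,\E\dv F-s^2\,\E\|DF\|_{\HS}^2 .
\]
\item[(b)] For either $M$ and fixed $0<s\le\frac1{12}$, there is a random vector $\Xi$ with a density such that $|\Xi-X_0-sF(X_0)|\le1$ and
\[
h(\Xi)\ge\log|K|+s\,\E\dv F-45s^2d-o(d).
\]
\end{enumerate}
\end{lem}

\begin{proof}
On $K$ the intrinsic metric is Euclidean, so $x\mapsto x+sF(x)$ is bi-Lipschitz. Part (a) follows by a change of variables and \eqref{logdet}. Since $\|DF\|_{\HS}^2\le9d$, it also gives (b) for $M=K$.

Let $M=\partial K$. Two points may now be close in $\R^d$ and far apart on $M$, so the map need not be injective. We restore injectivity by revealing a little information about the normal.

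Put $\kappa:=6s\le\frac12$. Given $X_0$, choose $\omega$ uniformly from the cap $\{\omega\in\So:\ip\omega{n(X_0)}\ge\kappa\}$. The measure $p$ of this cap satisfies
\[
\log p=\tfrac d2\log(1-\kappa^2)+o(d)\ge-\kappa^2d-o(d).
\]
Given $\omega$, the point $X_0$ is uniform on $M_\omega:=\{x\in\partial K:\ip\omega{n(x)}\ge\kappa\}$. The density of $\omega$ with respect to $\sigma$ is $|M_\omega|/(p|\partial K|)$. Relative entropy is nonnegative, so by Lemma \ref{lem:static},
\begin{equation}\label{cap}
\E\log|M_\omega|\ge\log(p|\partial K|)\ge\log|K|-36s^2d-o(d).
\end{equation}

We claim that $\Phi(x,r):=x+sF(x)+r\omega$ is injective on $M_\omega\times[0,1]$. Let $P$ be the orthogonal projection onto $\omega^\perp$. Two points $x,x'\in M_\omega$ lie on the graph of the concave function on $PK$ that describes the upper boundary of $K$. At both points its gradient has length at most $\sqrt{1-\kappa^2}/\kappa$. By concavity, its slope along the segment from $Px$ to $Px'$ lies between the slopes at the two ends. The intrinsic distance from $x$ to $x'$ is thus at most $|Px-Px'|/\kappa$, and so
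\[
s|F(x)-F(x')|\le\tfrac12|Px-Px'| .
\]
If $\Phi(x,r)=\Phi(x',r')$, projecting gives $Px=Px'$. Then $x=x'$ and $r=r'$, as claimed.

Let $Q:=I-\omega\otimes n/\ip\omega n$ be the projection onto the tangent space at $x$ along $\omega$. The differential of $\Phi$ sends a tangent vector $(w,a)$ to $(I+s\,DF\,Q)(w+a\omega)$. Its Jacobian is therefore $\ip\omega n\det(I+s\,DF\,Q)$. Both $Q$ and the rank-one matrix $Q-\Pi$ have operator norm at most $1/\kappa$, and $\|Q\|_{\HS}^2\le d+\kappa^{-2}$. Hence $\|s\,DF\,Q\|_{\rm op}\le\frac12$, and by \eqref{logdet} the logarithm of the Jacobian is at least
\[
\log\kappa+s\dv F-9s^2d-1 .
\]
Take $r$ uniform on $[0,1]$ and independent of $(X_0,\omega)$, and put $\Xi:=\Phi(X_0,r)$. The area formula gives
\[
h(\Xi)\ge h(\Xi\mid\omega)\ge\E\log|M_\omega|+\log\kappa+s\,\E\dv F-9s^2d-1 .
\]
Together with \eqref{cap}, this proves (b).
\end{proof}

\begin{lem}\label{lem:equiv}
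For either $M$, we have $\delta\to0$ if and only if $m\to0$.
\end{lem}

\begin{proof}
If $m\to0$, then $W_2(G,\xi)\le\sqrt{dm}+W_2(X_0,\xi)=o(\sqrt d)$. So \eqref{cont} with $\Xi=G$ gives $\delta\to0$.

Conversely, apply Lemma \ref{lem:push}(b) to $F^*$. Note that $\E|F^*|^2\le\E|X_0|^2=d+o(d)$. Comparison with the standard Gaussian density gives
\[
h(\Xi)\le\tfrac d2\log2\pi+\tfrac12\E|\Xi|^2\le h(G)+s\,\E\ip{X_0}{F^*}+\tfrac12s^2d+o(d).
\]
By \eqref{Fstar}, the two bounds on $h(\Xi)$ yield $sm\le\delta+46s^2+o(1)$. If $\delta\to0$, then $\limsup m\le46s$ for every small $s$.
\end{proof}

\subsection{Markov limits}

In general, obstacles on a fine scale can slow a diffusion down without creating any memory. Part of $\int\lambda\,\dif\nu$ would then escape to infinity, and the limit could be a slower OU process. We first show that convex bodies do not allow this.

\begin{lem}\label{lem:ui}
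For any sequence of isotropic bodies and either $M$,
\[
\lim_{t\downarrow0}\ \limsup_{d\to\infty}\int\lambda(1-e^{-\lambda t})\,\dif\nu=0 .
\]
\end{lem}

\begin{proof}
Fix $0<t\le1$. The map $F:=x-P_tx$ is $2$-Lipschitz, and
\[
\E\dv F=d\int\lambda(1-e^{-\lambda t})\,\dif\nu,\qquad
\E|F|^2=d\int(1-e^{-\lambda t})^2\,\dif\nu\le td .
\]
By Lemma \ref{lem:static}, the vector $\Xi$ of Lemma \ref{lem:push}(b) has $W_2(\Xi,\xi)\le\sqrt{td}$ for large $d$. Comparing its entropy bound with \eqref{cont} gives
\[
\limsup_{d\to\infty}\int\lambda(1-e^{-\lambda t})\,\dif\nu\le45s+Ct^{1/6}/s .
\]
Let $t\downarrow0$ and then $s\downarrow0$.
\end{proof}

The next proof uses the near-linearity of regression between typical projections, a phenomenon found by Hall and Li \cite{hl}.

\begin{lem}\label{lem:markov}
Condition (v) of Theorem \ref{thm:main} implies $m\to0$.
\end{lem}

\begin{proof}
For $a\in\R$ put
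\[
\psi_a(\theta):=\E\big[(Y_1^\theta-\rho(1)Y_0^\theta)e^{iaY_0^\theta}\big].
\]
We claim that $\psi_a\to0$ in $\sigma$-measure. Let $\Theta_1$ be the first coordinate of a uniform unit vector independent of $X$. By rotation invariance, the component of $X_1$ orthogonal to $X_0$ contributes nothing to the spherical average, and
\[
\int\psi_a\,\dif\sigma=\E\big[R\,\sqrt d\,\Theta_1e^{ia|X_0|\Theta_1}\big],\qquad
R:=\frac{\ip{X_0}{X_1}}{|X_0|\sqrt d}-\rho(1)\frac{|X_0|}{\sqrt d}.
\]
The variable $R$ is bounded in $L^2$. Since $|X_0|/\sqrt d\to1$ in $L^2$, we have $\E R\to0$, and we may replace $|X_0|$ by $\sqrt d$ in the exponent at a cost of $o(1)$. The average therefore tends to zero. By Lemma \ref{lem:static}, $\psi_a$ has Lipschitz constant at most $C(1+|a|)\log^2d$ on $\So$. Concentration on the sphere proves the claim.

In the same way, $\E Y_0^\theta Y_t^\theta-\rho(t)\to0$ in $\sigma$-measure for $t=0,2$. Also $\int\E(Y_0^\theta)^4\,\dif\sigma\le C$. By Markov's inequality and a diagonal argument, we can choose $\theta_d\in A_d$ along which the fourth moments are bounded and all these limits hold, for every rational $a$.

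Any subsequence has a further subsequence along which $\rho(1)\to\varrho$ and $(Y_0,Y_1,Y_2)$ converges weakly to some $(Z_0,Z_1,Z_2)$. We have $\E[(Z_1-\varrho Z_0)e^{iaZ_0}]=0$ for rational $a$, hence for all $a$. So $\E[Z_1\mid Z_0]=\varrho Z_0$. Stationarity and reversibility then give
\[
\E[Z_0\mid Z_1]=\E[Z_2\mid Z_1]=\varrho Z_1 .
\]
By (v), $Z_0$ and $Z_2$ are conditionally independent given $Z_1$. As $\E Z_1^2=1$, it follows that $\E Z_0Z_2=\varrho^2$. We conclude that $\rho(2)-\rho(1)^2\to0$ along the whole sequence.

By \eqref{nu} the measures $\nu$ are tight. Each weak limit is a probability measure under which $e^{-\lambda}$ has variance zero, so it is a point mass at some $\lambda_0$. Along the corresponding subsequence, for $t>0$,
\[
\int\lambda(1-e^{-\lambda t})\,\dif\nu\to1-\lambda_0e^{-\lambda_0t}.
\]
Lemma \ref{lem:ui} forces $\lambda_0=1$. Hence $\nu$ converges weakly to the point mass at $1$, and \eqref{mspec} gives $m\to0$.
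\end{proof}

\subsection{The two-sided estimate}\label{sec:twosided}

In this subsection $M=K$, so that $\nu$ is a probability measure. A \emph{Stein kernel} is a matrix field $\tau$ on $K$ such that $\E\ip\xi{\phi(\xi)}=\E\ip{\tau(\xi)}{D\phi(\xi)}_{\HS}$ for all smooth vector fields $\phi$. The Stein discrepancy $S$ is defined by $S^2:=\inf_\tau\E\|\tau-I\|_{\HS}^2$.

As observed in \cite{cfp}, the infimum is attained by the kernel with rows $\nabla(-\cL)^{-1}x_i$. Indeed, these rows are the orthogonal projections onto gradient fields of the rows of any square-integrable kernel, and the rows of $I$ are gradients. By \eqref{kls}, $\nu$ is supported on $[1/161,\infty)$. Hence
\begin{equation}\label{Sm}
dm\le S^2=d\int\frac{(\lambda-1)^2}{\lambda}\,\dif\nu\le162\,dm .
\end{equation}

\begin{lem}\label{lem:twosided}
We have $0<m\le2$ and $m/8\le\delta\le Cm\log(e/m)$.
\end{lem}

\begin{proof}
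Formula \eqref{mspec} gives $m\le2$, and $m>0$ because $X_0$ is bounded and $U_0$ is not. Apply Lemma \ref{lem:push}(a) to $F^*$, together with
\[
h(X_0+sF^*(X_0))\le h(G)+s\,\E\ip{X_0}{F^*}+\tfrac12s^2\,\E|F^*|^2 .
\]
By \eqref{Fstar} we get $(s-s^2)m\le\delta$. Taking $s=\frac16$ gives the lower bound on $\delta$.

For the upper bound, we treat the coarse scales by the argument of Ledoux, Nourdin and Peccati \cite{lnp} and the fine scales by \eqref{smooth}. Let $p_t$ be the density of $Z=\xi+\sqrt t\,G$, and let $\tau=\tau(\xi)$ be the optimal kernel. For smooth compactly supported $\phi$, the Stein identity and Gaussian integration by parts give
\begin{align*}
\E\ip{Z+(1+t)\nabla\log p_t(Z)}{\phi(Z)}&=\E\ip{\tau-I}{D\phi(Z)}_{\HS}\\
&=t^{-1/2}\,\E\ip{(\tau-I)G}{\phi(Z)}.
\end{align*}
Since $\E|(\tau-I)G|^2=S^2$, it follows that
\[
\E|\nabla\log p_t(Z)|^2-\frac d{1+t}=\E\Big|\nabla\log p_t(Z)+\frac Z{1+t}\Big|^2\le\frac{S^2}{t(1+t)^2}.
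\]
By de Bruijn's identity, the left side is $-2$ times the derivative of $h(\sqrt{1+t}\,G)-h(\xi+\sqrt t\,G)$. This difference tends to zero as $t\to\infty$. Integrating over $t\ge s^2$, we obtain
\[
h(G)-h(\xi+sG)\le h(\sqrt{1+s^2}\,G)-h(\xi+sG)\le\tfrac12S^2\log(1+s^{-2}).
\]
Add \eqref{smooth} and use \eqref{Sm} to get $\delta\le C\sqrt s+81\,m\log(1+s^{-2})$. Now take $s=m^2/4$.
\end{proof}

\begin{lem}\label{lem:sharp}
For Euclidean balls, $m\to0$ and $\delta\ge cm\log(e/m)$. For the product of a $k$-dimensional cube and a $(d-k)$-dimensional ball, with $\log d\le k=o(d)$, we have $m\to0$ and $\delta\le Cm$.
\end{lem}

\begin{proof}
The isotropic ball has radius $\sqrt{d+2}$, and Stirling's formula gives $d\delta=\frac12\log d+O(1)$. Integration by parts on each centred sphere shows that $(|x|^2I-x\otimes x)/(d-1)$ is a Stein kernel. Since $\Var|\xi|^2=4d/(d+4)$,
\[
dm\le S^2\le1+\frac{1+\Var|\xi|^2}{d-1}\le6 .
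\]
This proves the first assertion. For the product, additivity of $dm$ and $d\delta$ gives $ck\le dm\le Ck$ and $d\delta\le C(k+\log d)$.
\end{proof}

\section{Results for the random walks}\label{sec:walk}

Let $d=2k+1$. For $(x,y,z)\in\R^k\times\R^k\times\R$ put $\alpha:=(k-|x|^2)/2$ and $\beta:=(k-|y|^2)/2$, and define
\[
K_0:=\{(x,y,z):\ \alpha\ge0,\ \beta\ge0,\ |z|\le\alpha+\beta\}.
\]
This is a symmetric convex body, invariant under separate orthogonal maps of $x$ and $y$. Under its uniform measure, $(\alpha,\beta,z)$ has density proportional to $(1-2\alpha/k)_+^{k/2-1}(1-2\beta/k)_+^{k/2-1}$ on the region just described. By dominated convergence this law converges, with all moments, to the law with density proportional to
\begin{equation}\label{limitlaw}
e^{-\alpha-\beta}\,\mathbf 1\{\alpha\ge0,\ \beta\ge0,\ |z|\le\alpha+\beta\}.
\end{equation}

The covariance of $K_0$ is diagonal. We obtain an isotropic body $K$ by multiplying $(x,y)$ by a factor tending to $1$, and $z$ by a factor tending to a positive constant. We keep $x,y,z$ for the coordinates before this scaling. The volume of $K_0$ is within constant factors of that of a product of two $k$-dimensional balls of radius $\sqrt k$. Hence $L_K\to(2\pi e)^{-1/2}$.

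For the Gibbs sampler we use the basis consisting of the vectors $(e_i,\pm e_i,0)/\sqrt2$ and $(0,0,1)$. Write $v=(v',v'',v_d)$ for the random direction. The only properties we need, common to both walks, are
\begin{equation}\label{dir}
\E\,v\otimes v=I/d,\qquad |v'|^2\to\tfrac12\ \text{ and }\ |v''|^2\to\tfrac12\ \text{ in probability}.
\end{equation}

Let $\xi$ be independent of $v$. Let $\bar\xi$ be the midpoint of the chord through $\xi$ in direction $v$, and write
\[
\xi=\bar\xi+av,\qquad b:=\ip v{\bar\xi},\qquad\text{so that}\qquad\ip v\xi=a+b .
\]
Then $b$ is the conditional expectation of $\ip v\xi$ given $v$ and the chord. By \eqref{conc}, the fourth moments of $a$ and $b$ are bounded, even conditionally on $v$.

\begin{lem}\label{lem:speed}
There is a bounded Lipschitz function $f=f(z)$, independent of $d$, such that $\E f\to0$ and $\E[f\,a\ip v\xi]$ tends to a nonzero limit.
\end{lem}

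\begin{proof}
By rotation invariance and \eqref{dir}, the vector
\[
\big(\sqrt2\ip{v'}x,\ \sqrt2\ip{v''}y,\ \alpha,\ \beta,\ z\big)
\]
converges in law to $(g_1,g_2,\alpha,\beta,z)$. Here $g_1,g_2$ are independent standard normals, independent of a triple with law \eqref{limitlaw}. The limit of $\ip v\xi$ is $g:=(g_1+g_2)/\sqrt2$. Since $v_d\to0$ in probability, the endpoints of the interval $\{r:\xi+rv\in K\}$ converge, jointly with these variables, to those of the interval defined by
\begin{gather}
(g_1+r/\sqrt2)^2\le g_1^2+2\alpha,\qquad (g_2+r/\sqrt2)^2\le g_2^2+2\beta,\label{c12}\\
(g+r)^2\le g^2+2(\alpha+\beta-|z|).\label{c3}
\end{gather}
The limit $b_\infty$ of $b$ is the value of $g+r$ at the midpoint of this interval. Put $\chi(z):=\E[b_\infty^2\mid z]$. We claim that $\chi$ is not almost surely constant.

First, $\E\chi>0$. Indeed, when $(g_1,g_2)$ is near $(2,-1)$ and $\alpha,\beta$ are small, \eqref{c12} confines $r$ to a small neighbourhood of zero. On this event $b_\infty$ is near $1/\sqrt2$.

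Second, $\chi(z)\to0$ as $|z|\to\infty$. Given $z$, the variable $u=\alpha+\beta-|z|$ has density $(|z|+u)e^{-u}/(|z|+1)$ on $[0,\infty)$, so its moments are bounded uniformly in $z$. Given $z$ and $u$, the variable $\alpha$ is uniform on $[0,|z|+u]$. Thus $\alpha$ and $\beta$ tend to infinity in probability as $|z|\to\infty$. With probability tending to one, \eqref{c3} then implies \eqref{c12}, in which case $b_\infty=0$. The bound $b_\infty^2\le g^2+2u$ gives uniform integrability. Since the limiting law of $z$ has full support, the claim follows.

We can therefore choose a bounded Lipschitz $f$ with $\E f=0$ and $\E f\chi\ne0$ under \eqref{limitlaw}. For finite $d$, the values of $f$ at $\xi$ and at $\bar\xi$ differ by at most a constant times $|v_d||a|$. Also $a$ has conditional mean zero given $v$ and the chord. Hence $\E[fab]\to0$. Using $a\ip v\xi=\ip v\xi^2-b^2-ab$ and the bounded fourth moments, we get
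\[
\E[f\,a\ip v\xi]\to\E[fg^2]-\E[fb_\infty^2]=-\E f\chi\ne0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:var}
For both walks and all sufficiently small fixed $t>0$,
\[
\liminf_{d\to\infty}\Var\big(|X_t-X_0|^2/d\big)>0 .
\]
\end{lem}

\begin{proof}
Fix $f$ as in Lemma \ref{lem:speed}, and regard it as a function on $K$. Let $-\cA$ be the generator of the walk, and let $w$ be the identity map of $K$. The operator $\cA$ is $d$ times an average of orthogonal projections, so it is self-adjoint and nonnegative. It acts componentwise on vector fields. Below, $\|\cdot\|$ is the $L^2$ norm of a vector field under the uniform measure.

We have $\cA w=d\,\E_v[av]$, where $\E_v$ averages over $v$ only. By \eqref{dir}, the functions $\sqrt d\,v_i$ are orthonormal. Bessel's inequality gives $|\cA w|^2\le d\,\E_va^2$, and so $\|\cA w\|^2\le Cd$.

Let $\xi'$ be the result of one step from $\xi$. Then
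\begin{align*}
\|\cA^{1/2}(fw)\|^2&=\tfrac d2\,\E|f(\xi)\xi-f(\xi')\xi'|^2\\
&\le Cd\,\E\big[(1+v_d^2|\xi|^2)\,|\xi-\xi'|^2\big]\le Cd .
\end{align*}
In the last step we conditioned on $v$ and used $\E|\xi|^4\le Cd^2$, $\E[|\xi-\xi'|^4\mid v]\le C$ and $\E v_d^2=1/d$.

Now put
\[
J_t:=\frac1d\,\E\big[f(X_0)\ip{X_0}{X_0-X_t}\big]=\frac1d\,\E\ip{fw}{(I-e^{-t\cA})w}(\xi).
\]
Since $|1-e^{-u}-u|\le u^{3/2}$ for $u\ge0$, the spectral theorem gives
\[
\big|J_t-t\,\E[f\,a\ip v\xi]\big|\le\frac{t^{3/2}}d\,\|\cA^{1/2}(fw)\|\,\|\cA w\|\le Ct^{3/2}.
\]
By Lemma \ref{lem:speed}, $\liminf|J_t|>0$ for all small fixed $t$.

Finally, $2\ip{X_0}{X_0-X_t}=|X_t-X_0|^2+|X_0|^2-|X_t|^2$. Both $|X_0|^2/d$ and $|X_t|^2/d$ tend to $1$ in $L^1$, and $\E f\to0$. Hence $2J_t$ differs by $o(1)$ from the covariance of $f(X_0)$ and $|X_t-X_0|^2/d$. As $f$ is bounded, the Cauchy--Schwarz inequality completes the proof.
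\end{proof}

\end{document}
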